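# Admissible flows of marginals and φ-projections of diffusions beyond relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imperfect diffusion model can be corrected by reweighting its paths until all its time marginals are the true ones. Branicki and Uda call the true marginals φ-admissible if this can be done at finite cost in a given φ-divergence. We determine which flows of marginals are φ-admissible for every φ. For a possibly degenerate model whose coefficients have two bounded derivatives, this holds exactly when the marginals are comparable to those of the model and an Eulerian error field satisfies a capacity inequality. The weights can then be bounded above and below by explicit constants. For smooth, uniformly elliptic data on a torus, with an entropic cost that grows linearly in the horizon $T$, we also compute the least Rényi cost of every order $\alpha>1$ up to $o(1)$. It exceeds the entropic cost by $\frac12\log T+O(1)$, whereas every Markov reweighting exceeds it by at least a multiple of $T$. In this regime the $\chi^2$-projection is therefore not Markov.

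**Keywords:** Lagrangian uncertainty quantification, φ-divergence, φ-projection, marginal problem, parabolic capacity, Rényi divergence.

## 1. Introduction

Consider a diffusion with path law $R$, generator $\mathcal L$, noise coefficient $\sigma$ and time marginals $\nu_t$. Suppose that it approximates some other dynamics, whose marginals are $\mu_t$. The two path laws are typically singular when the noise coefficients differ. One can still ask for a law $P\ll R$ whose marginals are the true ones at all times.

In their framework for Lagrangian uncertainty quantification, Branicki and Uda [5, §5.3] call $(\mu_t)$ *φ-admissible* if such a $P$ exists with $\mathcal D_\varphi(P\|R)<\infty$. The cheapest $P$ is the *φ-projection*. Separately, following [3], they describe the Eulerian error by writing the true evolution as a perturbation of the model,

$$\partial_t\mu_t=\mathcal L^*\mu_t-\nabla\cdot(\sigma\beta\,\mu_t).\tag{1.1}$$

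Their framework leaves the choice of φ open, which raises three questions.

**(i)** Which Eulerian errors have a finite path-space cost for every choice of φ?

**(ii)** How much more than relative entropy does a stronger divergence, such as $\chi^2$, charge for the same marginals?

**(iii)** Is the cheapest correction still Markov?

For relative entropy the theory is classical [6, 8, 12, 18]. Admissibility amounts to finite initial entropy together with $\beta\in L^2(\mu_tdt)$, and the projection is Markov (see also [2]). For other divergences, and for bounded densities, the criteria we know of are dual ones [7, 15, 21]. They require an inequality to hold for all test functions and do not say which equations (1.1) satisfy it. Non-entropic projections of diffusions were recently studied in [14], with constraints at the two endpoints. We know of no earlier Eulerian answer to (i), and of no asymptotic formula for (ii).

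We answer (i) by a necessary and sufficient condition. We answer (ii) and (iii) for power divergences of order greater than one, for smooth elliptic models on a torus with a persistent error over a long time interval.

Section 2 fixes notation and outlines the results. Section 3 proves an information inequality for additive observables, which gives the admissibility criterion in Section 4. Section 5 treats long time intervals, Section 6 gives examples, and Section 7 concludes. Two technical proofs are in the Appendix.

## 2. Main results

### 2.1. Problem setup and notation

Let $\mathcal M=\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathcal I=[0,T]$. The model is the Itô equation

$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\sim\nu_0 .$$

We put $a=\sigma\sigma^*$ and write $\mathbb E$ for expectation under the law $R$ on $C(\mathcal I,\mathcal M)$. The following is assumed throughout.

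**(A)** The coefficients $b,\sigma$ are continuous, their first and second derivatives in $x$ are bounded and continuous, and $\nu_0$ has a finite second moment.

We consider all strictly convex $\varphi\in C^2(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$, and set $\varphi(0)=\varphi(0+)\le\infty$. For $P\ll R$ let $\mathcal D_\varphi(P\|R)=\mathbb E\,\varphi(dP/dR)$.

**Definition 2.1 (*Admissible flows*).** A *flow* is a weakly continuous family $\mu=(\mu_t)_{t\in\mathcal I}$ of probability measures. Let $\mathbb C(\mu)$ be the set of laws $P\ll R$ under which $X_t\sim\mu_t$ for all $t$. The flow is *φ-admissible* if $\mathcal D_\varphi(P\|R)<\infty$ for some $P\in\mathbb C(\mu)$. We write $\eta_t=d\mu_t/d\nu_t$.

**Definition 2.2 (*Error fields and capacity*).** An *error field* for $\mu$ is any $\beta\in L^2(\mu_tdt)$ for which (1.1) holds in distributions. For compact $K\subset\mathcal I\times\mathcal M$ let

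$$\operatorname{cap}(K)=R\{(t,X_t)\in K\text{ for some }t\in\mathcal I\}.$$

We denote by $\Lambda_\mu\in[0,\infty]$ the least $\Lambda$ such that some error field satisfies

$$\int_K|\beta|^2\,d\mu_t\,dt\le\Lambda\operatorname{cap}(K)\quad\text{for all compact }K.\tag{2.1}$$

If finite, the least value is attained, by weak compactness in $L^2(\mu_tdt)$. We use Definition 2.2 also for non-negative measures $\mu_t$ whose mass is not one. Condition (2.1) is a parabolic version of Maz'ya's capacitary condition [17].

If $\mu_t\le M\nu_t$, a cut-off argument using second moments turns (1.1) into

$$\Big[\int u\,d\mu_t\Big]_{t=s}^{t=s'}=\int_s^{s'}\!\!\int\big(\partial_tu+\mathcal Lu+\beta\cdot\sigma^*\nabla u\big)\,d\mu_t\,dt.\tag{2.2}$$

This holds for $u\in C^{1,2}$ with $u,\nabla u,\nabla^2u$ bounded and $\partial_tu$ of at most quadratic growth.

### 2.2. Outline of main results

**(a) Admissibility** (Theorem 4.1). Under (A), a flow is φ-admissible for every φ if and only if $\Lambda_\mu<\infty$ and $m\le\eta_t\le M$ for some constants $0<m\le M<\infty$. In that case some $P\in\mathbb C(\mu)$ satisfies

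$$\frac m4\le\frac{dP}{dR}\le\exp\frac{20M+8\Lambda_\mu}{m}.\tag{2.3}$$

**(b) Cost** (Theorem 5.1). Take smooth, uniformly elliptic data on $\mathbb T^d$ whose entropic cost $H_T$ grows linearly. For $1<\alpha\le\infty$ and $k=\alpha/(\alpha-1)$, the least Rényi divergence of order $\alpha$ on $\mathbb C(\mu)$ is

$$H_T+\tfrac12\log(2\pi v_T)+\log\frac{k^ke^{-k}}{\Gamma(k+1)}+o(1).$$

Here $v_T\asymp T$ is the variance of the log-density of the entropic projection.

**(c) Memory** (Theorem 5.1). In the setting of (b) and for large $T$, every Markov law in $\mathbb C(\mu)$ costs at least $H_T+cT$, with $c>0$.

## 3. An information inequality for additive observables

An *additive observable* is a finite sum $A=\sum_if_i(X_{t_i})$ with $f_i\in C_b^2(\mathcal M)$. Its true mean $\langle A,\mu\rangle=\sum_i\int f_i\,d\mu_{t_i}$ depends only on the marginals. We bound this mean using only first moments under the model.

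**Theorem 3.1 (*First-moment information inequality*).** *Let $(\mu_t)$ be a weakly continuous family of measures with $0\le\mu_t\le M\nu_t$, which has an error field satisfying (2.1). Then, for every additive observable $A$ and every $L>0$,*

$$\langle A,\mu\rangle\le\frac{5M+\Lambda}{L}\Big(e^{L+1}\,\mathbb EA_++\mathbb EA_-\Big).\tag{3.1}$$

*Proof.* The natural test function in (2.2) is the conditional mean of the remaining part of $A$, but its gradient is not controlled by $\mathbb E|A|$. We use a distorted conditional mean instead, that is, a Choquet integral [9].

*Step 1: the test function.* Adding zero terms, assume $0=t_0<\dots<t_J=T$. Fix $\varepsilon>0$ and a smooth non-decreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\varepsilon,\infty)$. For $t\in[t_j,t_{j+1}]$ put

$$n_j(t,x,\lambda)=\mathbb E_{t,x}\,\vartheta\Big(\sum_{i>j}f_i(X_{t_i})-\lambda\Big),$$

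and let $n_J=\vartheta(-\lambda)$. By (A), each $n_j$ with $j<J$ is a classical solution of $(\partial_t+\mathcal L)n_j=0$ with two bounded derivatives in $(x,\lambda)$ [13, Ch. 5]. It equals $\vartheta(-\lambda)$ for large $|\lambda|$, and

$$n_{j-1}(t_j,x,\lambda)=n_j\big(t_j,x,\lambda-f_j(x)\big).$$

Let $G$ be smooth and increasing on $[0,1]$, with $G(0)=0$ and $G(1)=1$. Define

$$u_j(t,x)=\int_{\mathbb R}\big[G(n_j(t,x,\lambda))-G(\vartheta(-\lambda))\big]\,d\lambda .$$

Translating $\lambda$ gives $u_{j-1}(t_j,\cdot)=u_j(t_j,\cdot)+f_j$, and $u_J=0$. Apply (2.2) on each interval and add. Writing $n=n_j$ on $[t_j,t_{j+1})$ and $\zeta=\sigma^*\nabla n$, we obtain

$$\langle A,\mu\rangle=\int\big(f_0+u_0(0,\cdot)\big)\,d\mu_0+\iiint\Big[\tfrac12G''(n)|\zeta|^2+G'(n)\,\beta\cdot\zeta\Big]d\lambda\,d\mu_t\,dt.\tag{3.2}$$

*Step 2: the distortion.* Put $\delta=e^{-L-1}$ and choose

$$G'(p)=\frac1\ell\,\frac{p(1-p)}{p^2+\delta^2},\qquad \ell=\int_0^1\frac{p(1-p)}{p^2+\delta^2}\,dp\ge\log\frac1\delta-1=L .$$

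Then $G'\le1/(2\delta\ell)$, and

$$\ell G''(p)=\frac{\delta^2(1-2p)-p^2}{(p^2+\delta^2)^2}\le\frac{2\delta^2}{(p^2+\delta^2)^2}-\frac1{p^2+\delta^2}.$$

By Young's inequality, the square bracket in (3.2) is at most $\ell^{-1}\big[g(n)|\zeta|^2+\frac12h(n)|\beta|^2\big]$, where

$$g(p)=\frac{\delta^2}{(p^2+\delta^2)^2},\qquad h(p)=\frac{p^2(1-p)^2}{p^2+\delta^2}.$$

*Step 3: martingale estimates.* Under $R$, consider the continuous $[0,1]$-valued martingales

$$N_t^\lambda=\mathbb E[\vartheta(A-\lambda)\mid\mathcal F_t]=n\Big(t,X_t,\lambda-\sum_{t_i\le t}f_i(X_{t_i})\Big).$$

The past enters only through a translation of $\lambda$, so it disappears on integrating in $\lambda$. Let $r(\lambda)=\mathbb EN_0^\lambda$. Since $R(A\ge\lambda+\varepsilon)\le r(\lambda)\le R(A>\lambda)$,

$$\Xi:=\int_{\mathbb R}\min\{r/\delta,\,1-r\}\,d\lambda\le\delta^{-1}\mathbb EA_++\mathbb EA_-+\varepsilon.$$

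For the initial term in (3.2), we have $f_0(X_0)+u_0(0,X_0)\le\varepsilon+\int_0^\infty G(N_0^\lambda)\,d\lambda$. The right side is non-negative, so

$$\int\big(f_0+u_0(0,\cdot)\big)\,d\mu_0\le M\varepsilon+\frac{M}{2\delta\ell}\,\mathbb EA_+.\tag{3.3}$$

For the term containing $g$, let $\Phi(p)=p(1-p)/(p+\delta)$. Then $0\le\Phi\le\min\{p/\delta,1-p\}$, and

$$g(p)\le\frac{4\delta}{(p+\delta)^3}\le-2\Phi''(p).$$

Itô's formula for $\Phi(N^\lambda)$ gives

$$\iiint g(n)|\zeta|^2\,d\lambda\,d\mu_t\,dt\le M\int\mathbb E\int_0^Tg(N^\lambda)\,d\langle N^\lambda\rangle\,d\lambda\le4M\int\mathbb E\,\Phi(N_0^\lambda)\,d\lambda\le4M\Xi.\tag{3.4}$$

For the term containing $h$, put $\Sigma(t,x)=\int h(n(t,x,\lambda))\,d\lambda$. Apply (2.1) to compact subsets of $\{\Sigma>s\}$ and integrate over $s>0$. This gives

$$\iint\Sigma\,|\beta|^2\,d\mu_t\,dt\le\Lambda\,\mathbb E\sup_t\Sigma(t,X_t)\le\Lambda\int\mathbb E\sup_th(N^\lambda_t)\,d\lambda.$$

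For a non-negative martingale $Z$, Doob's weak inequality implies $\mathbb E(1\wedge\sup Z)^2\le2\,\mathbb EZ_0$. Since $h(p)\le(1\wedge p/\delta)^2$ and $h(p)\le(1-p)^2$, we can apply this to both $N^\lambda/\delta$ and $1-N^\lambda$. Hence

$$\iint\Sigma\,|\beta|^2\,d\mu_t\,dt\le2\Lambda\Xi.\tag{3.5}$$

Insert (3.3)–(3.5) into (3.2) and let $\varepsilon\to0$. ∎

**Corollary 3.2 (*Bounded signed weights*).** *Under the same hypotheses, let $\kappa=(5M+\Lambda)/L$. There is a function $F$ on path space, with $-\kappa\le F\le\kappa e^{L+1}$, such that the signed measure $FR$ has marginals $\mu_t$.*

*Proof.* Applying (3.1) to $\pm A$ shows that $\langle A,\mu\rangle$ depends only on the class of $A$ in $L^1(R)$. The right side of (3.1) is sublinear and continuous on $L^1(R)$. By the Hahn–Banach theorem, the functional has an extension $A\mapsto\mathbb E[FA]$ that satisfies (3.1) on all of $L^1(R)$. Testing with indicator functions and their negatives gives the bounds on $F$. ∎

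**Remark 3.3.** The proof uses no ellipticity or mixing, unlike moment inequalities based on a spectral gap [19]. Obtaining a bounded solution of an underdetermined linear problem from a dual $L^1$ estimate is in the spirit of Bourgain and Brezis [4].

## 4. Admissibility in all φ-divergences

**Theorem 4.1 (*Eulerian criterion*).** *Assume (A). For a flow $\mu$ the following are equivalent.*

*(i) $\mu$ is φ-admissible for every φ.*

*(ii) Some $P\in\mathbb C(\mu)$ has $\log(dP/dR)\in L^\infty(R)$.*

*(iii) $\Lambda_\mu<\infty$, and there are constants $0<m\le M<\infty$ with $m\nu_t\le\mu_t\le M\nu_t$ for all $t$.*

*If (iii) holds, $P$ can be chosen to satisfy (2.3).*

*Proof.* (iii)⇒(ii). Let $\beta$ attain $\Lambda_\mu$. The family $\mu-\frac m2\nu$ has density $\tilde\eta=\eta-\frac m2\ge\eta/2$. Its error field $\beta\eta/\tilde\eta$ satisfies (2.1) with constant $2\Lambda_\mu$. Apply Corollary 3.2 to this family with $L=(20M+8\Lambda_\mu)/m$, so that $\kappa=m/4$. Then $P=(F+\frac m2)R$ has marginals $\mu_t$, and

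$$\frac m4\le F+\frac m2\le\frac m2+\frac m4e^{L+1}\le e^L.$$

The last inequality uses $m\le1$ and $L\ge20$.

(ii)⇒(iii). Let $D=dP/dR$. The bounds on $\eta_t(X_t)=\mathbb E[D\mid X_t]$ are immediate. In the filtration of $(X_0,W)$, write

$$D_t=\mathbb E[D\mid\mathcal F_t]=D_0+\int_0^tZ_s\cdot dW_s.$$

Let $z(t,x)=\mathbb E[Z_t\mid X_t=x]$. Itô's formula for $D_t\,u(t,X_t)$, with $u$ a test function, shows that $\beta=z/\eta$ is an error field. Let $\tau$ be the first time at which $(t,X_t)\in K$, and let $m>0$ be any lower bound for $\eta$. By Jensen's inequality,

$$\int_K|\beta|^2\,d\mu_t\,dt\le\frac1m\,\mathbb E\int_{\tau\wedge T}^T|Z_t|^2dt=\frac1m\,\mathbb E\big[\mathbf 1_{\tau\le T}\operatorname{Var}(D\mid\mathcal F_\tau)\big]\le\frac{(\operatorname{osc}D)^2}{4m}\operatorname{cap}(K).\tag{4.1}$$

(ii)⇒(i) is clear.

(i)⇒(ii). Suppose that $\mathbb C(\mu)$ is non-empty and that (ii) fails. For $j\ge2$ let

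$$\varepsilon_j=\inf_{P\in\mathbb C(\mu)}\mathbb E\operatorname{dist}\big(dP/dR,\,[1/j,j]\big).$$

If $\varepsilon_j=0$, truncate a minimising sequence to $[1/j,j]$. Any weak-* cluster point of the truncations has the correct marginals and gives (ii). Hence $\varepsilon_j>0$.

The function $\Psi=\sum_j\varepsilon_j^{-1}\operatorname{dist}(\cdot,[1/j,j])$ is finite and convex on $(0,\infty)$ and vanishes on $[\frac12,2]$. Moreover $\mathbb E\,\Psi(dP/dR)=\infty$ for all $P\in\mathbb C(\mu)$. Take a smooth probability density $\omega$ supported in $[\frac34,\frac54]$, with mean one, and set

$$\varphi(u)=(u-1)^2+\int\Psi(us)\,\omega(s)\,ds.$$

This φ belongs to our class, and $\varphi\ge\Psi$ by Jensen's inequality. So (i) fails. ∎

For small errors, the same two quantities determine the size of the best weights up to universal factors.

**Proposition 4.2 (*Small errors*).** *If $\varepsilon:=\sup_t\|\eta_t-1\|_\infty+\sqrt{\Lambda_\mu}\le1/20$, then*

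$$\frac\varepsilon3\le\inf_{P\in\mathbb C(\mu)}\Big\|\frac{dP}{dR}-1\Big\|_\infty\le125\,\varepsilon .$$

*Proof.* If $\|dP/dR-1\|_\infty\le s$, then $|\eta-1|\le s$, and (4.1) gives $\Lambda_\mu\le s^2/0.95$. This proves the lower bound.

For the upper bound we may assume $\varepsilon>0$. The flow $\nu+(\mu-\nu)/(2\varepsilon)$ has density $\tilde\eta\in[\frac12,\frac32]$. Its error field $\beta\eta/(2\varepsilon\tilde\eta)$ satisfies (2.1) with $\Lambda=1$. Corollary 3.2 with $L=1$ gives a weight with $-8.5\le F\le63$. The density $1+2\varepsilon(F-1)$ is positive and has the required properties. ∎

## 5. φ-projections over long time intervals

In this section $T\to\infty$, and we assume the following.

**(B)** $\mathcal M=\mathbb T^d$ and $\sigma$ is a square matrix. The coefficients $b,\sigma$ and the density $\rho$ of $\mu_t$ are bounded on $[0,\infty)\times\mathbb T^d$, together with each of their derivatives. Both $a$ and $\rho$ are uniformly positive, and $\nu_0$ has a smooth positive density.

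By the Harnack and Schauder estimates, the density $\rho^\nu$ of $\nu_t$ has the same properties as $\rho$. Constants below do not depend on $T$. For a function on $\mathcal I\times\mathbb T^d$, the notation $\mathcal O(\varepsilon)$ means that the function and each of its derivatives are $O(\varepsilon)$ uniformly.

### 5.1. The entropic projection and the main formula

Let $\tilde\rho$ be a smooth positive flow of densities. For each $t$, let $\tilde\psi$ be the mean-zero solution of

$$\nabla\cdot(\tilde\rho\,a\nabla\tilde\psi)=\mathcal L^*\tilde\rho-\partial_t\tilde\rho .$$

Let $Q[\tilde\rho]$ be the diffusion with generator $\tilde{\mathcal L}=\mathcal L+a\nabla\tilde\psi\cdot\nabla$ and initial density $\tilde\rho_0$. Its marginals are $\tilde\rho$. The formulas of Girsanov and Itô give

$$\log\frac{dQ[\tilde\rho]}{dR}=\log\frac{\tilde\rho_0}{\rho^\nu_0}(X_0)+\Big[\tilde\psi(t,X_t)\Big]_0^T-\int_0^T\Big(\partial_t\tilde\psi+\mathcal L\tilde\psi+\tfrac12|\sigma^*\nabla\tilde\psi|^2\Big)(t,X_t)\,dt.\tag{5.1}$$

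For uniformly positive densities that are $\mathcal O(1)$, elliptic regularity shows that an $\mathcal O(\varepsilon)$ change in $\tilde\rho$ changes $\tilde\psi$ by $\mathcal O(\varepsilon)$.

Set

$$Q=Q[\rho],\quad S=\log\frac{dQ}{dR},\quad H_T=\mathbb E^QS,\quad Y=S-H_T,\quad v_T=\mathbb E^QY^2.$$

By (5.1), the mean of $S$ depends only on the marginals. Hence, for all $P\in\mathbb C(\mu)$,

$$\mathbb E^PY=0,\qquad\mathcal D_{\rm KL}(P\|R)=H_T+\mathcal D_{\rm KL}(P\|Q).\tag{5.2}$$

Thus $Q$ is the classical entropic projection.

For $1<\alpha\le\infty$ let $k=\alpha/(\alpha-1)$, with $k=1$ when $\alpha=\infty$. The Rényi divergence is

$$\mathcal R_\alpha(P\|R)=k\log\|dP/dR\|_{L^\alpha(R)}.$$

It attains its minimum on $\mathbb C(\mu)$ by weak-* compactness. For $\alpha<\infty$ the minimiser is unique, and it is the φ-projection for $\varphi(u)=u^\alpha-1-\alpha(u-1)$. The case $\alpha=2$ is the $\chi^2$-projection.

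**Theorem 5.1 (*Cost and form of the projections*).** *Assume (B) and $\liminf H_T/T>0$. Fix $1<\alpha\le\infty$.*

*(a) We have $v_T\asymp T$, and*

$$\min_{P\in\mathbb C(\mu)}\mathcal R_\alpha(P\|R)=H_T+\tfrac12\log(2\pi v_T)+\log\frac{k^ke^{-k}}{\Gamma(k+1)}+o(1).$$

*(b) If $\alpha<\infty$, the minimiser is within $o(1)$ in total variation of the probability measure proportional to $(Y+k)_+^{k-1}R$.*

*(c) There is $c>0$ such that, for large $T$, every Markov law $P\in\mathbb C(\mu)$ satisfies $\mathcal R_\alpha(P\|R)\ge H_T+cT$.*

**Remark 5.2.**

(i) The growth assumption holds whenever the model has a persistent bias. For $\beta=\sigma^*\nabla\psi$, the usual entropy computation gives
$$\tfrac d{dt}\mathcal D_{\rm KL}(\mu_t\|\nu_t)\le\int\big(|\beta|^2-\tfrac14|\sigma^*\nabla\log\eta|^2\big)\,d\mu_t.$$
Since $H_T=\mathcal D_{\rm KL}(\mu_0\|\nu_0)+\frac12\iint|\beta|^2d\mu_tdt$, Poincaré's inequality yields $\int_0^T\|\rho_t-\rho_t^\nu\|_{L^1}^2\,dt\le CH_T$.

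(ii) The case $\alpha=\infty$ concerns rejection sampling. Among rules that accept model paths so as to reproduce every true marginal, the best acceptance probability is asymptotic to $e^{1-H_T}/\sqrt{2\pi v_T}$.

(iii) The lower bound in (a) is a computation of Bahadur–Rao type [1], and the constant $\Gamma(k+1)(e/k)^k$ appears in Pinelis's tail comparisons [20]. That bound uses only the scalar constraint $\mathbb E^PY=0$. The main content of (a) is that all the other marginal constraints together cost $o(1)$.

### 5.2. Proof of Theorem 5.1

**Lemma 5.3 (*Conditioning on the log-density*).** *Under the hypotheses of Theorem 5.1, $v_T\asymp T$. Let $\tilde\rho=\rho+\mathcal O(T^{-1})$ be flows of densities depending on $T$. Define $\tilde Q,\tilde S,\tilde H,\tilde Y$ from $\tilde\rho$ as above.*

*(i) If $f$ is continuous and $e^{|y|/2}f(y)$ is bounded, then $\sqrt{2\pi v_T}\;\mathbb E^{\tilde Q}f(\tilde Y)\to\int f$.*

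*(ii) Fix a probability density $f\in C_c^\infty(\mathbb R)$ with mean zero. Write $\tilde\rho+e[\tilde\rho]$ for the marginal densities of the probability measure proportional to $f(\tilde Y)\tilde Q$. Then*

$$e[\rho]=\mathcal O(T^{-1}),\qquad e[\tilde\rho]-e[\rho]=\mathcal O(T^{-3/2}).$$

*Proof.* See Appendix A, where conditional characteristic functions are expanded to second order.

Put $\mathcal N=e^{H_T}\sqrt{2\pi v_T}$ and $Z=(Y+k)_+$. Norms are taken with respect to $R$.

*Lower bound in (a).* By Lemma 5.3(i), for each $j>0$,

$$\mathbb EZ^j=e^{-H_T}\,\mathbb E^Q\big[e^{-Y}Z^j\big]\sim e^k\,\Gamma(j+1)/\mathcal N.\tag{5.3}$$

For $P=DR\in\mathbb C(\mu)$, (5.2) and Hölder's inequality give

$$k\le\mathbb E[DZ]\le\|D\|_\alpha\|Z\|_k.\tag{5.4}$$

Together with (5.3) for $j=k$, this is the lower bound.

*Upper bound in (a).* We condition on the log-density, compensate in advance for the effect on the marginals, and remove the remaining error exactly by mixing with a law close to $R$.

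Fix $f$ as in Lemma 5.3(ii). Put $\delta=T^{-5/4}$ and

$$\tilde\rho=\frac{\rho-\delta\rho^\nu}{1-\delta}-e[\rho]=\rho+\mathcal O(T^{-1}),$$

$$\hat\rho=\rho^\nu+\frac{1-\delta}{\delta}\big(e[\rho]-e[\tilde\rho]\big)=\rho^\nu+\mathcal O(T^{-1/4}).$$

Both are positive probability densities for large $T$, and $\rho=(1-\delta)(\tilde\rho+e[\tilde\rho])+\delta\hat\rho$. Let $P'$ be the probability measure proportional to $f(\tilde Y)\tilde Q$. Then

$$P=(1-\delta)P'+\delta\,Q[\hat\rho]\in\mathbb C(\mu).$$

We claim that $\tilde H=H_T+o(1)$. Since $\mathbb E^PS=H_T$ and $|S|\le CT$, we have $\mathbb E^{P'}S=H_T+O(T^{-1/4})$. Since $f$ has mean zero, Lemma 5.3(i) gives $\mathbb E^{P'}\tilde S=\tilde H+o(1)$. The integrand and the endpoint terms of $\tilde S-S$ in (5.1) are $O(T^{-1})$, and so is $e[\tilde\rho]$. Therefore

$$\mathbb E^{P'}[\tilde S-S]=\mathcal D_{\rm KL}(\tilde Q\|Q)+O(T^{-1})=O(T^{-1}),$$

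because the drifts and the initial densities of $\tilde Q$ and $Q$ differ by $O(T^{-1})$. This proves the claim.

It follows that $dP'/dR=(1+o(1))\,\mathcal Nf(\tilde Y)e^{\tilde Y}$. By Lemma 5.3(i),

$$\mathcal R_\alpha(P'\|R)\le\log\mathcal N+\mathcal J(f)+o(1),\qquad\mathcal J(f)=\frac1{\alpha-1}\log\int f(y)^\alpha e^{(\alpha-1)y}\,dy,$$

where $\mathcal J(f)=\log\sup_yf(y)e^y$ if $\alpha=\infty$. By (5.1), $dQ[\hat\rho]/dR\le\exp(CT^{3/4})=o(\mathcal N^{1/k})$. The triangle inequality in $L^\alpha$ therefore gives the same bound for $P$.

Finally, the centred Gamma density $f_k(y)=\mathbf 1_{y>-k}(y+k)^{k-1}e^{-y-k}/\Gamma(k)$ satisfies

$$\mathcal J(f_k)=\log\frac{k^ke^{-k}}{\Gamma(k+1)}.$$

Truncating, mollifying, renormalising and recentring $f_k$ gives functions $f$ as in Lemma 5.3(ii) with $\mathcal J(f)\le\mathcal J(f_k)+\varepsilon$, for any $\varepsilon>0$. This proves (a).

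*Proof of (b).* Let $D$ be the optimal density, and let $\bar D=Z^{k-1}/\mathbb EZ^{k-1}$. By (a) and (5.3), $\|D\|_\alpha\sim\|\bar D\|_\alpha\asymp\mathcal N^{1/k}$. Hölder's inequality in (5.4) is an equality for $\bar D$ and an asymptotic equality for $D$. Uniform convexity of $L^\alpha$ gives $\|D-\bar D\|_\alpha=o(\mathcal N^{1/k})$.

Lemma 5.3(i) also gives $R(Z>0)=O(1/\mathcal N)$. Hence $\mathbb E\big[|D-\bar D|\,\mathbf 1_{Z>0}\big]\to0$, by Hölder's inequality. Both functions are probability densities and $\bar D$ vanishes off $\{Z>0\}$, so (b) follows.

*Proof of (c).* See Appendix B, where a Markov law is compared with an exponential tilt of $Q$. ∎

## 6. Case study

In this section $R$ is Brownian motion on $\mathbb T^d$ started from Lebesgue measure, so that $\eta=\rho$.

### 6.1. A wrong and rough diffusivity

**Proposition 6.1.** *Let $\varkappa\ge1$, and let $a^\mu(t,x)$ be a Borel matrix field with $\xi\cdot a^\mu\xi\ge\varkappa^{-1}|\xi|^2$ and $|a^\mu\xi|\le\varkappa|\xi|$. Let $\rho\in C(\mathcal I;L^2)\cap L^2(\mathcal I;H^1)$ solve*

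$$\partial_t\rho=\tfrac12\nabla\cdot(a^\mu\nabla\rho),$$

*where $\rho_0$ is a probability density with $0<m\le\rho_0\le M$. Then $\Lambda_\mu\le38\varkappa^6M^2/m$. Consequently Brownian paths can be reweighted to have marginals $\rho_t$, with weights between two positive constants that depend only on $\varkappa,m,M$.*

The constants do not depend on $d$ or $T$. By contrast, the true path law is singular to $R$ already for $a^\mu=2I$.

*Proof.* The maximum principle gives $m\le\rho\le M$. The field $\beta=\frac12(I-a^\mu)\nabla\log\rho$, which is the reconstructed field of [3, 5], is an error field. It satisfies $|\beta|^2\rho\le\varkappa^2|\nabla\rho|^2/m$.

For smooth $q\ge0$ put $h(t,x)=1-\mathbb E_{t,x}\exp\big(-\int_t^Tq(s,X_s)\,ds\big)$. Then

$$\partial_th+\tfrac12\Delta h=-q(1-h),\qquad h(T,\cdot)=0.$$

Integrating this equation against $1$ and against $h$ gives

$$c_q:=\int h(0,x)\,dx=\iint q(1-h),\qquad\iint|\nabla h|^2\le2c_q.$$

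Test the equation for $\rho$ with $2\rho h^2$, and use $2\partial_th\le-\Delta h$. This yields

$$\iint h^2\,a^\mu\nabla\rho\cdot\nabla\rho\le\int\rho_0^2\,h(0,\cdot)^2+\iint\rho^2|\nabla h|^2+2\iint\rho h\,(I-a^\mu)\nabla\rho\cdot\nabla h.$$

So $E=\iint h^2|\nabla\rho|^2$ satisfies $E/\varkappa\le3M^2c_q+4\varkappa M\sqrt{2c_qE}$. Young's inequality gives $E\le38\varkappa^4M^2c_q$.

Given a compact $K$, choose $q_0\ge0$ such that $U=\{q_0>0\}$ is a neighbourhood of $K$. Take $q=jq_0$ and let $j\to\infty$. Then $h\uparrow1$ on $U\cap\{t<T\}$, while $c_q$ is at most the probability of hitting $U$. Shrinking $U$ to $K$ gives

$$\int_K|\nabla\rho|^2\le38\varkappa^4M^2\operatorname{cap}(K).$$

Now apply Theorem 4.1. ∎

### 6.2. The critical integrability of the error field

**Proposition 6.2.** *A flow with $0<m\le\rho\le M$ and an error field in weak-$L^{d+2}(\mathcal I\times\mathbb T^d)$ is φ-admissible for every φ. The exponent is sharp: there is a flow with $\frac12\le\rho\le\frac32$ and an error field in every $L^p$, $p<d+2$, for which no $P\in\mathbb C(\mu)$ has a bounded density.*

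*Proof.* The heat kernel at time $s\le T$ is at most $Cs^{-d/2}$, with $C=C(d,T)$. From any starting point, the expected time spent in $K$ is thus at most

$$\inf_{s>0}\big(s+Cs^{-d/2}|K|\big)\le C'|K|^{2/(d+2)}.$$

The strong Markov property gives $|K|\le C'|K|^{2/(d+2)}\operatorname{cap}(K)$. A field in weak-$L^{d+2}$ satisfies $\int_K|\beta|^2\le C''|K|^{d/(d+2)}$, so (2.1) holds and Theorem 4.1 applies.

For the example, let $r_j=2^{-j}$ for all large $j$. The cylinders $K_j=[r_j^2,2r_j^2]\times\bar B(0,r_j)$ are disjoint. Choose a non-zero $\omega\in C_c^\infty((1,2)\times B(0,1))$ with small $C^1$ norm, and set

$$w_j=\frac{r_j}{j}\,\omega\Big(\frac t{r_j^2},\frac x{r_j}\Big)\sin\frac{jx_1}{r_j},\qquad\theta_j=\partial_1w_j,\qquad\rho=1+\sum_j\theta_j .$$

One error field is $\beta=\rho^{-1}e_1\sum_j(\frac12\Delta-\partial_t)w_j$. It is $O(j/r_j)$ on $K_j$ and vanishes elsewhere, so it lies in $L^p$ for all $p<d+2$.

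For any error field $\beta'$, testing (1.1) with $\theta_j$ gives $\iint\rho\beta'\cdot\nabla\theta_j=\frac12\iint|\nabla\theta_j|^2$. Hence

$$\int_{K_j}|\beta'|^2\rho\ge\frac16\iint|\nabla\theta_j|^2\ge cj^2r_j^d.$$

A path that hits $K_j$ lies in $B(0,2r_j)$ at time $2r_j^2$ with conditional probability bounded below. So $\operatorname{cap}(K_j)\le Cr_j^d$, and $\Lambda_\mu=\infty$. By (4.1), no bounded density exists. ∎

### 6.3. Toy example

Let $d=1$, and let the true dynamics be $dX_t=\sin(2\pi X_t)\,dt+dW_t$ with uniform initial law. Its marginals satisfy (B) and converge to a non-uniform density. By Remark 5.2(i), Theorem 5.1 applies. This has two consequences.

First, the $\chi^2$-projection is not Markov for large $T$. The final theorem of [5, §5.3] asserts a Markovian version of the projection for general φ, and this example meets its hypotheses. That assertion holds for relative entropy but fails here for every power $1<\alpha<\infty$.

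Second, exponential growth in $\Lambda_\mu$ in (2.3) cannot be avoided. Here $m$ and $M$ do not depend on $T$, and the error field $\sin(2\pi x)$ gives $\Lambda_\mu\le MT$. Yet for large $T$ every $P\in\mathbb C(\mu)$ has $\|dP/dR\|_\infty\ge e^{H_T}\ge e^{cT}$.

## 7. Conclusions

Relative entropy sees only the total energy of the Eulerian error. Admissibility in all φ-divergences requires, besides comparable marginals, that the energy in each region of space-time be controlled by the probability that a model trajectory visits it.

For smooth elliptic models on a torus with a persistent bias, all Rényi costs of order greater than one exceed the entropic cost by only $\frac12\log T+O(1)$. Attaining them requires a reweighting that is not Markov. We have not characterised admissibility of rough flows for one prescribed φ, such as $\chi^2$.

## Appendix. Further proofs

### A. Proof of Lemma 5.3

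We use the characteristic function method for inhomogeneous Markov processes (see [11]). The modified energy in Step 1 is borrowed from hypocoercivity [10].

Write $\langle\cdot\rangle_t$ for integration against $\tilde\rho_t$. By (5.1),

$$\tilde Y=g_0(X_0)+\int_0^TV(t,X_t)\,dt+g_1(X_T),\qquad\langle g_0\rangle_0=\langle V\rangle_t=\langle g_1\rangle_T=0.$$

The functions $g_0,V,g_1$ are $\mathcal O(1)$ and differ by $\mathcal O(T^{-1})$ from those belonging to $\rho$. Also $\tilde H=H_T+O(1)$. Define

$$\chi^+(t,x)=\mathbb E^{\tilde Q}\Big[e^{i\xi(\int_t^TV+g_1(X_T))}\,\Big|\,X_t=x\Big],$$

and define $\chi^-$ in the same way from $g_0(X_0)+\int_0^tV$. By the Markov property, $\chi^-\chi^+=\mathbb E^{\tilde Q}[e^{i\xi\tilde Y}\mid X_t=x]$. Thus $\phi(\xi)=\langle\chi^-\chi^+\rangle_t$ is the characteristic function of $\tilde Y$.

The Feynman–Kac formula gives $(\partial_t+\tilde{\mathcal L}+i\xi V)\chi^+=0$. The time reversal of $\tilde Q$ is again a uniformly elliptic diffusion with $\mathcal O(1)$ coefficients. Each estimate for $\chi^+$ therefore has a counterpart for $\chi^-$.

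*Step 1: decay for real $\xi$.* Put $s(t)=\langle V^2\rangle_t$. Jensen's inequality gives $\mathbb E\tilde S\le0$, so

$$\tilde H\le-\mathbb E\tilde Y\le C+C\int_0^T\sqrt{s}\,dt.$$

Hence $\int_0^Ts\,dt\ge c_0T$ for large $T$.

Let

$$p=\langle\chi^+\rangle_t,\quad q=\langle V\chi^+\rangle_t,\quad \mathsf A^2=\langle|\chi^+|^2\rangle_t,\quad \mathsf B^2=\mathsf A^2-|p|^2.$$

Then $|q|\le C\mathsf B$. Differentiating in $t$ gives

$$(\mathsf A^2)'=\langle|\sigma^*\nabla\chi^+|^2\rangle_t\ge c_1\mathsf B^2,\qquad p'=-i\xi q,\qquad q'=-i\xi sp+O\big((1+|\xi|)\mathsf B\big).$$

The first relation uses Poincaré's inequality. The last uses that $(\partial_t-\tilde{\mathcal L}^*)(V\tilde\rho)$ is bounded and has zero integral.

Put $\theta=\xi^2/(1+\xi^2)$. For small $\varepsilon>0$, set

$$\mathcal E=\mathsf A^2-\frac{\varepsilon\xi}{1+\xi^2}\operatorname{Im}(\bar pq)=(1+O(\varepsilon))\,\mathsf A^2.$$

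Then

$$\mathcal E'\ge c_1\mathsf B^2+\varepsilon\theta s|p|^2-C\varepsilon\sqrt\theta\,\mathsf A\mathsf B\ge\varepsilon\theta(s-C'\varepsilon)\,\mathcal E.$$

So $\mathsf A(t)^2\le C\exp\big(-\varepsilon\theta\int_t^T(s-C'\varepsilon)\big)$. The same bound holds for $\chi^-$, with the integral over $[0,t]$. Fix $\varepsilon$ with $C'\varepsilon<c_0/2$.

Now apply parabolic regularity on unit time intervals, treating $i\xi V\chi^\pm$ as a source and using the smooth data near the endpoints. This gives

$$|\phi(\xi)|\le Ce^{-cT\theta},\qquad|\partial^\gamma_{t,x}(\chi^-\chi^+)|\le C_\gamma(1+|\xi|)^{C_\gamma}e^{-cT\theta}\tag{A.1}$$

for every multi-index $\gamma$.

*Step 2: expansion for small $\xi$.* Fix a number $l$ of derivatives. Poincaré's inequality and parabolic smoothing show that the transition operators of $\tilde Q$ satisfy

$$\|\tilde{\mathcal P}_{t,t'}u-\langle u\rangle_{t'}\|_{C^l}\le Ce^{-c(t'-t)}\|u\|_{C^l}.\tag{A.2}$$

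Seek $\chi^+=p\,(1+w^+)$ with $\langle w^+\rangle_t=0$. The equations become $p'=-i\xi\langle Vw^+\rangle_t\,p$ and

$$(\partial_t+\tilde{\mathcal L})w^+=-i\xi\big(V-\langle Vw^+\rangle_t\big)(1+w^+),\qquad w^+(T)=\frac{e^{i\xi g_1}}{\langle e^{i\xi g_1}\rangle_T}-1.$$

The right side of the differential equation is centred whenever $w^+$ is. By (A.2), its Duhamel form is a contraction on the unit ball of centred functions in $C(\mathcal I;C^l)$. This holds for complex $|\xi|\le\xi_0$, with $\xi_0$ independent of $T$. Thus $w^\pm$ are holomorphic in $\xi$ and are $O(|\xi|)$ in $C^l$. Time derivatives are bounded through the equation.

It follows that $\log\phi$ is holomorphic, with

$$\log\phi=i\xi\int_0^T\langle Vw^+\rangle_t\,dt+O(1),\qquad U:=\frac{\chi^-\chi^+}{\phi}=\frac{(1+w^-)(1+w^+)}{1+\langle w^-w^+\rangle_t}.\tag{A.3}$$

Cauchy's estimates give

$$\log\phi=-\tfrac12\tilde v\xi^2+\tfrac16\kappa_3(i\xi)^3+O(T|\xi|^4),\qquad U=1+i\xi U_1-\xi^2U_2+O(|\xi|^3),\tag{A.4}$$

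with $\tilde v,\kappa_3=O(T)$. The second expansion holds with any prescribed number of derivatives. Comparing (A.4) with (A.1) at a small fixed real $\xi$ shows that $\tilde v\ge cT$ for large $T$.

The first two Taylor coefficients of $w^+$ in $i\xi$ solve

$$(\partial_t+\tilde{\mathcal L})w_1=-V,\qquad(\partial_t+\tilde{\mathcal L})w_2=\langle Vw_1\rangle_t-Vw_1.$$

Compare these, in turn, with the coefficients belonging to $\rho$. Each difference has terminal value, mean, and image under $\partial_t+\tilde{\mathcal L}$ of size $\mathcal O(T^{-1})$. By Duhamel's formula and (A.2), the difference is $\mathcal O(T^{-1})$. By (A.3), passing from $\rho$ to $\tilde\rho$ therefore changes $U_1,U_2$ by $\mathcal O(T^{-1})$, and changes $\tilde v,\kappa_3$ by $O(1)$. In particular $\tilde v=v_T+O(1)$ and $v_T\asymp T$.

*Step 3: inversion.* Write $f(y)=\int\hat f(\xi)e^{i\xi y}d\xi$. For $f\in C_c^\infty$, part (i) follows from (A.1), (A.4) and dominated convergence, after rescaling $\xi$ by $\sqrt{v_T}$. Moreover

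$$\sup_y\big|\mathbb E^{\tilde Q}f(\tilde Y-y)\big|\le\int|\hat f\phi|\,d\xi=O(T^{-1/2}).$$

So $\tilde Y$ lies in any unit interval with probability $O(T^{-1/2})$, uniformly. This extends (i) to the stated class by approximation.

For (ii), use

$$\mathbb E^{\tilde Q}[f(\tilde Y)\mid X_t=x]=\int\hat f\,\chi^-\chi^+\,d\xi.$$

By (A.1), the region outside a small fixed neighbourhood of $\xi=0$ contributes an exponentially small amount, together with its derivatives. Since $\hat f'(0)=0$, inside that neighbourhood

$$\hat f\phi=\hat f(0)\,e^{-\tilde v\xi^2/2}\big(1+\tfrac16\kappa_3(i\xi)^3\big)+O\big(e^{-cT\xi^2}(\xi^2+T\xi^4+T^2\xi^6)\big).$$

Multiply by $U-1$, integrate, and divide by $\int\hat f\phi\,d\xi$. The Gaussian moments give

$$e[\tilde\rho]=\tilde\rho\Big(\frac{\kappa_3}{2\tilde v^2}\,U_1-\frac1{\tilde v}\,U_2\Big)+\mathcal O(T^{-3/2}).$$

By Step 2, the main term is $\mathcal O(T^{-1})$, and it changes by $\mathcal O(T^{-2})$ when $\tilde\rho$ is replaced by $\rho$. ∎

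### B. Proof of Theorem 5.1(c)

Rényi divergences increase with their order and dominate $\mathcal D_{\rm KL}$. We may therefore assume $\alpha<\infty$. Let $P\in\mathbb C(\mu)$ be Markov with $\mathcal R_\alpha(P\|R)<\infty$, and put $\Delta=\mathcal D_{\rm KL}(P\|Q)$. By (5.2),

$$\Delta\le\mathcal R_\alpha(P\|R)-H_T.\tag{B.1}$$

Let $B$ be the Brownian motion that drives $X$ under $Q$. We use Girsanov's theorem under finite entropy [12, 16]. Since $P$ and $Q$ have the same initial law, it provides an adapted $\gamma$ such that $B-\int\gamma\,dt$ is a $P$-Brownian motion, $\mathbb E^P\int_0^T|\gamma|^2dt=2\Delta$, and $P$-almost surely

$$\frac{dP}{dQ}=\exp\Big(\int_0^T\gamma\cdot dB-\frac12\int_0^T|\gamma|^2dt\Big).\tag{B.2}$$

For almost every $t$, the drift of $X$ under $P$ is the $L^2$ limit of $h^{-1}\mathbb E^P[X_{t+h}-X_t\mid\mathcal F_t]$ as $h\downarrow0$, with increments lifted to $\mathbb R^d$. The Markov property therefore gives $\gamma_t=\gamma(t,X_t)$.

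Since $P$ and $Q$ have the same marginals, $\mathbb E^Q\int_0^T|\gamma|^2dt=2\Delta$ as well. The exponential in (B.2) is thus $Q$-almost surely positive and has $Q$-mean at most one. It already integrates to one over $\{dP/dQ>0\}$, so (B.2) holds $Q$-almost surely.

For small $\tau>0$, let $Q^\tau$ be the probability measure proportional to $e^{\tau Y}Q$. Apply Step 2 of Appendix A with $\tilde\rho=\rho$ and $\xi=-i\tau$. The marginals of $Q^\tau$ are $U\rho\le2\rho$. Under $Q^\tau$, the process $B$ has drift $\sigma^*\nabla\log(1+w^+)=O(\tau)$. Moreover,

$$\mathbb E^{Q^\tau}Y=\tau v_T+O(\tau^2T),\qquad\mathcal D_{\rm KL}(Q^\tau\|Q)=O(\tau^2T).$$

From (B.2) and Young's inequality,

$$\mathbb E^{Q^\tau}\log\frac{dP}{dQ}\ge-C\tau^2T-\mathbb E^{Q^\tau}\!\int_0^T|\gamma|^2dt\ge-C\tau^2T-4\Delta.$$

Jensen's inequality under $Q^\tau$ now yields

$$(\alpha-1)\mathcal R_\alpha(P\|R)=\log\mathbb E^Q\Big[\Big(\frac{dP}{dQ}\Big)^\alpha e^{(\alpha-1)S}\Big]\ge(\alpha-1)(H_T+\tau v_T)-C\tau^2T-4\alpha\Delta.$$

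Fix $\tau$ small. Since $v_T\asymp T$, we get $\mathcal R_\alpha(P\|R)-H_T\ge c'T-4k\Delta$ with $c'>0$. Combining this with (B.1) gives

$$\mathcal R_\alpha(P\|R)-H_T\ge\frac{c'T}{1+4k}.\qquad∎$$
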